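# The Price of Cascades: Greedy and Rank-Based Task Offloading with Learned Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offloading frameworks for small cell networks, such as LFSC, learn weights for cell–task pairs and resolve conflicts greedily. Offline, the greedy algorithm keeps half of the optimum. We ask how much it keeps when the weights are cumulative non-stationary rewards, and whether another rule that reads only their ranking can do better. We give an exact formula for the ratio of every such rule, under every downward-closed constraint. For networks with $M$ cells we then prove three results: i) the greedy algorithm earns exactly $1/M$ on every fully loadable network connected by sufficiently large overlaps; ii) with $k$ stationary phases its worst-case ratio is $\Theta(2^{-k})$, so each change point halves the guarantee; iii) the best rank-based rule earns between $1/(\sqrt{2M}+1)$ and $2/\sqrt{2M}$. If each task has at most $d$ useful cells, the best ratio tends to exactly $1/d$ as $M$ grows.

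**CCS CONCEPTS:** • Networks → Network algorithms; • Theory of computation → Online learning algorithms.

**KEYWORDS:** Task Offloading, Online Learning, Greedy Algorithm, Ordinal Approximation

## 1 INTRODUCTION

In a dense 5G deployment, several small cells can serve the same computing task, and each cell can serve only $c$ tasks at a time. The reward of an assignment is unknown and may drift. Zhang *et al.* [20] address this with LFSC, which maintains exponential weights and passes the resulting scores to a greedy assignment routine, GreedySelect. The routine is meant to prevent *cascade sub-optimality*, in which one displaced cell goes on to displace others. Their analysis combines a regret bound for an isolated cell with an offline approximation bound for GreedySelect.

In this work, we determine what such a combination earns. The offline bound says that the selected cell–task pairs have collected large rewards in the past. It does not say that the system was serving them at the time. A pair can gain weight while a neighbor blocks it, overtake that neighbor, and then block the next pair while producing nothing. Cascades thus reappear over time. Since GreedySelect sees only the order of its input, our question is: *what fraction of the optimum does it earn from learned weights, and what is the best fraction that any rule can earn from their order?*

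We make three contributions.

**First**, we compute the learning ratio of every rank-based rule (Theorem 1). For the greedy algorithm it equals $\min_A |A|/r(\mathrm{cl}(A))$, where $\mathrm{cl}(A)$ is the set reached from $A$ by repeated blocking and $r$ is the size of a largest feasible subset (Theorem 2). This is an online counterpart of the rank quotient theorem of Jenkyns [10] and Korte and Hausmann [13]. It gives $1/M$ even when the cells lie along a line.

**Second**, we show that little non-stationarity is needed. With $k$ stationary phases, the worst-case ratio of GreedySelect lies between $1/(2^{k+1}-2)$ and $2^{-k}$ (Theorem 3). Hence $\log_2 M$ phases can already cause the full loss.

**Third**, we design a rule, RankSelect, with ratio at least $1/(\sqrt{2M}+1)$. We prove that no rank-based rule can guarantee more than $2/\sqrt{2M}$, even with randomization and unlimited computation. For sparse rewards we also obtain the sharp asymptotic constant (Theorem 4).

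Sec. 2 discusses earlier work and Sec. 3 sets up the model. Sec. 4 presents the algorithms and theorems, Sec. 5 evaluates the bounds, and Sec. 6 concludes. The lemmas are proved in the appendix.

## 2 RELATED WORK

**Learning with Approximation Algorithms.** Following the perturbed leader with an exact optimizer has sub-linear regret [12], also under semi-bandit feedback [18]. Ratio 1 is therefore attainable in our model by a rule that reads the numerical weights. The closest earlier result is due to Kakade *et al.* [11]. They show by examples, including greedy set cover, that following an approximate leader can lose much more than the offline factor. They and later authors [8][9][19] recover the offline factor with different learning algorithms. Lin *et al.* [14] analyze greedy learning under stationary rewards. Lucier and Syrgkanis [17] obtain constant welfare guarantees for greedy matching when the weights are bids backed by payments.

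These works exhibit the failure of the direct combination or avoid it. To our knowledge, its exact ratio, its dependence on change points, and the optimal rank-based rule have not been determined before.

**Greedy and Ordinal Algorithms.** Offline, the greedy ratio is the rank quotient [10][13]. This is our formula with $A$ feasible and only one round of blocking. Iterated blocking is an instance of hypergraph bootstrap percolation [3]. Anshelevich and Sekar [2] study matching from ordinal information. A $\Theta(1/\sqrt M)$ bound is known for one-sided matching [5], but there the rankings of different agents cannot be compared. Our rules see one global ranking, which suffices for ratio $1/2$ offline. Liu *et al.* [15] study rankings as the feedback to a learner that may remember them. Finally, for online matching under edge arrivals, $1/2$ is asymptotically optimal [6]. Our Lemmas 3 and 4 show that this falls to $\Theta(1/\sqrt M)$ for fractional algorithms that know only the *set* of earlier edges.

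## 3 SYSTEM MODEL

### 3.1 System Overview

There are $M$ cells and a finite set of tasks, which recur in each of $T$ slots. A *link* is a pair $(m,i)$ such that cell $m$ covers task $i$. Let $E$ be the set of links and $n=|E|$. A set of links is *feasible* if it has at most $c$ links at each cell and at most one at each task. These are constraints (1a) and (1b) of [20]. The *complete network* has $cM$ tasks, each covered by every cell.

Let $r(S)$ be the largest size of a feasible subset of $S$, and let $R=r(E)$. Some results hold for any *independence system*, meaning any family of feasible sets that is closed under taking subsets and contains all singletons.

### 3.2 Rank-Based Offloading Problem

**Rewards.** The mean compound rewards $g_1,\dots,g_T\in[0,1]^E$ are arbitrary and fixed in advance. Serving link $e$ in slot $t$ yields and reveals an independent $[0,1]$-valued reward with mean $g_t(e)$. Write $G_t=\sum_{\tau\le t}g_\tau$ and $w(S)=\sum_{e\in S}w(e)$, and let $\mathrm{opt}(w)$ be the maximum of $w(S)$ over feasible $S$. The benchmark is $\mathrm{OPT}=\mathrm{opt}(G_T)$. The expected total reward of the system is $\mathrm{ALG}$.

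**Resolver.** A *resolver* maps each ranking $\pi$ of $E$ to a distribution over feasible sets, which is sampled afresh in each slot. It may depend on the network in any way. Let $x_e(\pi)$ be the probability that it serves $e$. GreedySelect scans the ranking and accepts each link that preserves feasibility.

**Learner.** In each slot the learner either explores, by serving a feasible set of its choice, or passes a ranking to the resolver. Adapting a notion of Braverman *et al.* [4], we call the learner *mean-based* if there is $\epsilon_T\to0$ such that, for all rewards, each slot is *regular* with probability at least $1-\epsilon_T$. Slot $t$ is regular if the learner passes a ranking in which $e$ precedes $f$ whenever
$$G_{t-1}(e)>G_{t-1}(f)+\epsilon_TT .$$
This covers ranking by exponential weights with a common learning rate, or by perturbed cumulative rewards, whenever estimation errors, perturbations and exploration are negligible on the scale $T$.

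**Learning Ratio.** The network is fixed as $T\to\infty$. A resolver *guarantees* $\rho$ on a class of rewards if some mean-based learner using it achieves $\mathrm{ALG}\ge\rho\,\mathrm{OPT}-o(T)$ on that class. Its *learning ratio* is the supremum of the values it guarantees on arbitrary rewards.

We also consider two smaller classes:

- Rewards have *$k$ phases* if the horizon splits into $k$ intervals on each of which $g_t$ is constant.
- Rewards are *$d$-sparse* if $G_T(e)=o(T)$ outside a link set $F$ that has at most $d$ links at each task. The resolver does not know $F$. This models persistent blockage of the other links.

### 3.3 Discussion

We keep the task set fixed and omit the QoS and resource constraints of [20]. Our impossibility results therefore hold already in a special case of that model, while our guarantees are claimed only for this case.

We also compare weights on a common scale, whereas LFSC normalizes them within each cell. Normalization can fail even for stationary rewards. Let $c=1$, and let one cell cover two tasks with reward 1. Let each of these tasks also be the only task of another cell, with reward 0. Line 16 of Alg. 2 in [20] gives the worthless links score 1 and the useful links less than 1, so nothing is ever earned. The losses below remain after this defect is removed.

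## 4 ALGORITHM DESIGN AND ANALYSIS

### 4.1 Challenges and Solutions

Consider a path of links $e_1,e_2,\dots$ with $c=1$. Reward $e_1$ until its total is $H$, all of which GreedySelect collects. Next raise $e_2$ to slightly above $H$. It is blocked by $e_1$ until the very end, so almost nothing is collected. Now $e_2$ leads and blocks $e_3$, and so on. The system earns about $H$, while the optimum earns about $H$ per cell.

The first challenge is to capture this effect for an arbitrary resolver. For $e\notin S$, define the *price*
$$p(e\mid S)=\min\{x_e(\pi): S\text{ is the set of links preceding }e\text{ in }\pi\},$$
and define the *cost* of a set by
$$s(S)=\min\sum_{j=1}^{|S|}p(e_j\mid\{e_1,\dots,e_{j-1}\}),$$
where the minimum is over orderings $e_1,e_2,\dots$ of $S$. If $\pi$ begins with the set $S$, followed by the set $B$, then
$$s(S\cup B)\le s(S)+\sum_{e\in B}x_e(\pi).\tag{1}$$
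In particular, $s(B)\le r(B)$. We show that an environment can raise all of $S$ to height $H$ while paying only $Hs(S)$. Conversely, the Lovász extension [16] of $s$ is a potential that limits every environment.

The second challenge is to design a resolver for which no set is cheap. RankSelect favors links that rank near the top at both endpoints, and it also gives a small probability to a long tail of links. An environment can push a link down only by raising others, and those then collect reward through the tail.

### 4.2 Algorithm Details

Alg. 1 is a standard perturbed leader [12] with explicit exploration. We assume $T\ge n(1+\ln n)$.

**Algorithm 1** Learner

```
Initialize: γ = (n(1+ln n)/T)^(1/3),  η = γ²/n,  Ĝ = 0
for t = 1, ..., T do
    with probability γ:
        serve one uniformly random link e
        add (n/γ) × (observed reward) to Ĝ(e)
    otherwise:
        draw independent exponential variables ξ(e) of rate η
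        pass the decreasing order of Ĝ + ξ to the resolver
end for
```

Alg. 2 takes a nonincreasing *profile* $\varphi:\{0,1,\dots\}\to[0,1]$ with $\sum_\ell\varphi(\ell)\le1$.

**Algorithm 2** RankSelect

```
Input: ranking π, profile φ
for each link e = (m,i) do
    a(e) = number of earlier links at task i
    b(e) = floor( (number of earlier links at cell m) / c )
    ℓ(e) = max{a(e), b(e)},   x_e = φ(ℓ(e))
end for
Return: a random feasible set with marginals x
```

The links at a task have distinct values of $a$, so their marginals sum to at most 1. At most $c$ links at a cell share a value of $b$, so their marginals sum to at most $c$. The last line can therefore use dependent rounding [7]. On a bipartite graph, this polynomial-time procedure preserves edge marginals and rounds every fractional degree to its floor or ceiling.

We use two profiles. With $q=\lfloor\sqrt{2M}\rfloor$, $Z=M+q+q(q+1)/2$ and $[z]_+=\max(z,0)$, they are
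$$\varphi^*(\ell)=\frac{\mathbb 1(\ell<M+q)+[q-\ell]_+}{Z},\qquad \varphi_d(\ell)=\frac{\mathbb 1(\ell<d)}{d}.$$

### 4.3 Learning Ratio Analysis

**Theorem 1.** *On every independence system, the learning ratio of every resolver equals*
$$\rho=\min_{\emptyset\ne S\subseteq E}\frac{s(S)}{r(S)}.$$
*Alg. 1 attains it, with* $\mathrm{ALG}\ge\rho\,\mathrm{OPT}-4R\,(n(1+\ln n))^{1/3}T^{2/3}$.

The proof uses one lemma for each direction.

**Lemma 1.** *Fix a resolver, a mean-based learner and $S\subseteq E$, and let $H=\lfloor T/(2n)\rfloor$. For all large $T$ there are $\{0,1\}$-valued rewards with $G_T\ge H$ on $S$, $G_T=o(T)$ outside $S$, and $\mathrm{ALG}\le Hs(S)+o(T)$.*

*Proof.* See Appendix A.1. □

**Lemma 2.** *Alg. 1 is mean-based. If $\rho\in[0,1]$ and $s(S)\ge\rho\,r(S)$ for every subset $S$ of a set $F\subseteq E$, then Alg. 1 achieves*
$$\mathrm{ALG}\ge\rho\,\mathrm{OPT}-4R\gamma T-R\,G_T(E\setminus F).$$

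*Proof.* See Appendix A.2. □

The rewards of Lemma 1 have $\mathrm{OPT}\ge Hr(S)$, so no ratio above $s(S)/r(S)$ is guaranteed. Lemma 2 with $F=E$ gives the converse. This proves Theorem 1. □

We now apply the formula to GreedySelect. Say that $S$ *blocks* $e\notin S$ if there is a feasible $I\subseteq S$ such that $I\cup\{e\}$ is infeasible. Let $\mathrm{cl}(A)$ be obtained from $A$ by adding blocked links until none is left. The result does not depend on the order of additions, because blocking is monotone in $S$.

**Theorem 2.** *On every independence system, the learning ratio of GreedySelect equals the cascade quotient*
$$\kappa=\min_{\emptyset\neq A\subseteq E}\frac{|A|}{r(\mathrm{cl}(A))}.$$
*On a network with $M$ cells, $\kappa\ge1/M$. Equality holds if $R=cM$ and the graph that joins two cells when they share at least $c$ tasks is connected.*

*Proof.* If $S$ blocks $e$ through $I$, then ranking $I$ first makes GreedySelect reject $e$, so $p(e\mid S)=0$. Otherwise $e$ is accepted after every ordering of $S$, so $p(e\mid S)=1$.

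Listing $A$ first and then adding blocked links gives $s(\mathrm{cl}(A))\le|A|$. Conversely, take a cheapest ordering of a nonempty set $S$, and let $A$ consist of its links of price 1. Then $A\ne\emptyset$, and $S\subseteq\mathrm{cl}(A)$ by induction along the ordering. Hence $s(S)=|A|\ge\kappa\,r(S)$, and Theorem 1 gives the formula.

Now consider a network. If $|A|\ge c$, then $r(\mathrm{cl}(A))\le cM\le M|A|$. If $|A|<c$, take all links at the tasks touched by $A$. This set has fewer than $c$ links at each cell, so it blocks no outside link. It therefore contains $\mathrm{cl}(A)$, and $r(\mathrm{cl}(A))\le|A|$. Thus $\kappa\ge 1/M$.

For equality, let $A$ consist of $c$ links of one cell. Once the closure contains $c$ links of a cell, it contains all links of that cell, and then all links at that cell's tasks. These include $c$ links of each neighboring cell. By connectivity $\mathrm{cl}(A)=E$, so $\kappa\le c/(cM)$. □

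### 4.4 Change Point Analysis

**Theorem 3.** *Fix $k\ge1$. On every network, GreedySelect with any mean-based learner achieves*
$$\mathrm{ALG}\ge\frac{\mathrm{OPT}}{2^{k+1}-2}-o(T)$$
*on rewards with $k$ phases. For every $c$, there is a network with $2^k$ cells on which GreedySelect guarantees no more than $2^{-k}$ on such rewards.*

*Proof. Guarantee.* Let $X$ be the greedy output in a regular slot $t$, and let $O$ be feasible. In a network, a maximal feasible subset of any set has at least half the maximum size. So every prefix $S$ of the ranking satisfies $2|X\cap S|\ge|O\cap S|$. It follows that the $j$-th link of $O$ comes no earlier than the $\lceil j/2\rceil$-th link of $X$. With $\delta=R(\epsilon_TT+1)$, regularity gives
$$\mathrm{opt}(G_t)\le2G_t(X)+\delta.\tag{2}$$

Let $W_j$ be the value of $\mathrm{opt}(G_t)$ at the end of phase $j$, with $W_0=0$. Suppose that phase $j$ has length $N$ and reward vector $g$, and that $t$ is its $\tau$-th slot. Coordinatewise, $G_t$ is at least $\tau/N$ times its value at the end of the phase. Hence $\mathrm{opt}(G_t)\ge\tau W_j/N$. Also $G_t(X)\le W_{j-1}+\tau g(X)$. Put $u=W_j/2$ and $v=W_{j-1}+\delta$. Then (2) yields
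$$g(X)\ge[u/N-v/\tau]_+ .$$
The right side is nondecreasing in $\tau$. If $u>v$, its sum over $\tau=1,\dots,N$ is at least
$$\int_0^N[u/N-v/\tau]_+\,d\tau=u-v-v\ln(u/v)\ge(\sqrt u-\sqrt v)^2,$$
using $\ln z\le2(\sqrt z-1)$.

Set $P_j=[\sqrt u-\sqrt v]_+^2$ and $P=\sum_jP_j$. Then $\mathrm{ALG}\ge(1-\epsilon_T)P$, and
$$\sqrt{W_j}\le\sqrt2\left(\sqrt{W_{j-1}}+\sqrt\delta+\sqrt{P_j}\right).$$
Unrolling this recursion and applying Cauchy–Schwarz gives
$$\sqrt{W_k}\le\sum_{j=1}^k2^{(k-j+1)/2}\left(\sqrt{P_j}+\sqrt\delta\right)\le\sqrt{2^{k+1}-2}\left(\sqrt P+\sqrt{k\delta}\right).$$
The guarantee follows because $W_k=\mathrm{OPT}\le RT$ and $\delta=o(T)$.

*Construction.* Start with a single link $F_0$. For $j=1,\dots,k$, attach a new task to each existing cell and a new cell to each existing task, and call the new links $F_j$. Finally, replace every task by $c$ copies. There are $2^k$ cells. Each $F_j$ is feasible and has $c2^j$ links. Adding any link of $F_j$ to $F_{j-1}$ is infeasible.

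Fix a small $\zeta>0$ and put $\zeta_j=\zeta^{k+1-j}$. Use phases of length $N=\lfloor T/k\rfloor$. Leftover slots join the last phase and contribute $O(1)$. In phase $j$, links of $F_j$ have reward $1/2$ and links of $F_{j-1}$ have reward $\zeta_j/2$. In phase 1, links of $F_0$ receive an additional $1/2$. All other rewards are zero.

Measure totals in units of $N/2$, after a fraction $\sigma\in[2\zeta,1]$ of phase $j$.

- For $j=1$, the links of $F_0$ have total $\sigma(1+\zeta_1)$, and all others have at most $\sigma$.
- For $j\ge2$, the links of $F_{j-1}$ have total $1+\sigma\zeta_j$, and all others have at most $1+\zeta\zeta_j$.

In both cases $F_{j-1}$ leads by at least $\zeta^{k+1}$ units, which is $\Omega(T)$. In regular slots, GreedySelect therefore accepts $F_{j-1}$ and rejects $F_j$. Counting the first $2\zeta$ fraction of each phase at rate $R$, we get
$$\mathrm{ALG}\le(c+5kR\zeta)N/2+o(T),\qquad \mathrm{OPT}\ge c2^kN/2 .$$
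Since $\zeta$ is arbitrary, the claim follows. □

### 4.5 Optimal Resolver Analysis

**Theorem 4.** *The following hold for every capacity $c$.*

*(a) On every network with $M$ cells, RankSelect with $\varphi^*$ has learning ratio at least $1/(\sqrt{2M}+1)$. On the complete network, every resolver has learning ratio at most $2/\sqrt{2M}$.*

*(b) On $d$-sparse rewards, RankSelect with $\varphi_d$ guarantees $1/d$ on every network. If $d\le\sqrt{2M}$, no resolver guarantees more than $\frac1d+\frac{d-1}{2M}$ on the complete network.*

Sec. 4.3 reduces this theorem to two statements about costs.

**Lemma 3.** *With profile $\varphi^*$, every set $S$ has $s(S)\ge(q+1)\,r(S)/Z$. With profile $\varphi_d$, every set $S$ with at most $d$ links per task has $s(S)\ge r(S)/d$.*

*Proof.* See Appendix A.3. □

**Lemma 4.** *Let $1\le L\le\sqrt{2M}$ be an integer. For every resolver on the complete network, some nonempty set $S$ with at most $L$ links per task satisfies*
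$$\frac{s(S)}{r(S)}\le\frac1L+\frac{L-1}{2M}.$$

*Proof.* See Appendix A.4. □

For (a), combine Theorem 1 with Lemma 3 and with Lemma 4 for $L=q$. The constants follow from
$$\frac Z{q+1}\le\frac M{q+1}+1+\frac q2\le\sqrt{2M}+1$$
and
$$2M\left(\frac1q+\frac{q-1}{2M}\right)=2\sqrt{2M}+\frac{(\sqrt{2M}-q)^2}{q}-1\le2\sqrt{2M}.$$
For (b), the guarantee follows from Lemmas 2 and 3. For the upper bound, take $S$ from Lemma 4 with $L=d$. The rewards that Lemma 1 builds from $S$ are $d$-sparse. This proves Theorem 4. □

## 5 PERFORMANCE EVALUATION

Table 1 evaluates the theorems on the complete network with $M=30$ and $c=20$, the values of $M$ and $c$ used in [20]. The entries are proved worst-case bounds as $T\to\infty$. They are not simulation results.

**Table 1. Guaranteed fraction of the optimum**

| Resolver | Rewards | At least | At most |
|---|---|---|---|
| GreedySelect | stationary | 1/2 | 1/2 |
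| GreedySelect | three phases | 1/14 | 1/8 |
| GreedySelect | arbitrary | 1/30 | 1/30 |
| GreedySelect | 2-sparse | 1/30 | 1/30 |
| Best resolver | arbitrary | 0.114 | 0.259 |
| Best resolver | 2-sparse | 0.500 | 0.517 |

The first two rows embed the network of Theorem 3, with zero reward on the other links. The fourth row applies Lemma 1 to a line of cells in which consecutive cells share $c$ tasks. On 2-sparse rewards, changing only the resolver improves the guarantee by a factor of 15 and comes within 4% of the best possible.

## 6 CONCLUSION

We determined what greedy assignment earns from cumulative weights. Its ratio is the cascade quotient, and its worst-case guarantee halves, up to a fixed constant, with each change point. Among all rules that read only the current ranking, the optimal ratio is $\Theta(1/\sqrt M)$, although the same information gives a constant offline.

Two questions remain. One is to close the factor of two in Theorem 4(a). The other is to find the best guarantees for resolvers that remember past rankings and for learners that forget past rewards, which our impossibility results do not cover.

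## A APPENDIX

### A.1 Proof of Lemma 1

Let $e_1,\dots,e_{|S|}$ be a cheapest ordering of $S$, and let $\pi_j$ be a ranking that attains the price of $e_j$. Let $\mathrm{pos}_j(f)\in\{1,\dots,n\}$ be the position of $f$ in $\pi_j$. Put $\Delta=\lfloor\epsilon_TT\rfloor+1$ and define offsets
$$o_0(f)=0,\qquad o_j(f)=\Delta\,(jn-\mathrm{pos}_j(f)).$$
Then $0\le o_j(f)-o_{j-1}(f)\le2n\Delta$. Round $j$ consists of two periods.

- *Sorting* lasts $2n\Delta$ slots. Each link $f$ has reward 1 in exactly $o_j(f)-o_{j-1}(f)$ of them.
- *Raising* lasts $H$ slots. Only $e_j$ has reward 1.

All other rewards are zero. The rounds use at most $2n^2\Delta+T/2\le T$ slots for large $T$. The claims about $G_T$ follow, since all offsets are $o(T)$.

After $\tau<H$ slots of the $j$-th raising period, the total of a link $f$ is $o_j(f)$ plus a main term. The main term is $H$ for $e_1,\dots,e_{j-1}$, it is $\tau$ for $e_j$, and it is zero otherwise. Along $\pi_j$ the main term is nonincreasing, and the offset falls by $\Delta>\epsilon_TT$ at each step. So every regular slot of this period uses exactly the ranking $\pi_j$, and earns $x_{e_j}(\pi_j)$ in expectation.

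Sorting periods and irregular slots earn at most $R(2n^2\Delta+\epsilon_TT)=o(T)$ in expectation. Summing over $j$ completes the proof. □

### A.2 Proof of Lemma 2

Let $\hat g_t$ be the increment of $\hat G$ in slot $t$. It is independent of the past and satisfies
$$\hat g_t\ge0,\qquad\mathbb E\hat g_t=g_t,\qquad\|\hat g_t\|_1\le n/\gamma,\qquad\mathbb E\,\hat g_t(e)^2\le n/\gamma .$$
Moreover, $\mathbb E\max_e\xi(e)\le(1+\ln n)/\eta=\gamma T$. Therefore
$$\mathbb E\|\hat G_{t-1}+\xi-G_{t-1}\|_\infty\le n\sqrt{nT/\gamma}+\gamma T=O(T^{2/3}).$$
By Markov's inequality, Alg. 1 is mean-based with $\epsilon_T=O(T^{-1/6})$.

For the reward bound we use a smoothed potential, as in [1]. Ours need not be convex. For $w\ge0$, let
$$\Psi(w)=\int_0^\infty s(\{e:w(e)>\theta\})\,d\theta .$$
Since $s\le R$, we have $\Psi(w)\le R\|w\|_\infty$. If $w(e_1)\ge\dots\ge w(e_n)$ and $S_j=\{e_1,\dots,e_j\}$, then
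$$\Psi(w)=\sum_jw(e_j)\,\big(s(S_j)-s(S_{j-1})\big).$$
Thus $\Psi$ is continuous and piecewise linear. Wherever the coordinates of $w$ are positive and distinct, (1) gives $\partial_e\Psi(w)\le x_e(\pi(w))$, where $\pi(w)$ is their decreasing order.

Put $\bar\Psi(w)=\mathbb E\Psi(w+\xi)$ and $\bar x(w)=\mathbb E\,x(\pi(w+\xi))$. Let $v\ge0$ with $\|v\|_1\le n/\gamma$. Almost surely, $w+\sigma v+\xi$ has distinct coordinates for all but finitely many $\sigma\in[0,1]$. Its density is pointwise at most $\exp(\eta\|v\|_1)\le \exp(\gamma)$ times that of $w+\xi$. Hence
$$\bar\Psi(w+v)-\bar\Psi(w)\le\int_0^1\langle v,\bar x(w+\sigma v)\rangle\,d\sigma\le \exp(\gamma)\langle v,\bar x(w)\rangle .$$
Take $w=\hat G_{t-1}$ and $v=\hat g_t$, take expectations, and sum over $t$. This gives
$$\mathrm{ALG}\ge(1-\gamma)\sum_t\mathbb E\langle g_t,\bar x(\hat G_{t-1})\rangle\ge(1-\gamma)\exp(-\gamma)\big(\mathbb E\bar\Psi(\hat G_T)-\bar\Psi(0)\big).\tag{3}$$

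It remains to bound the two potentials. We have $\bar\Psi(0)\le R\gamma T$. Let $O$ attain $\mathrm{OPT}$, let $w=\hat G_T+\xi$, and let $\theta_0=\max_{e\notin F}w(e)$, with $\theta_0=0$ if $F=E$. The level sets above $\theta_0$ lie in $F$, so
$$\Psi(w)\ge\rho\int_{\theta_0}^\infty|\{e\in O:w(e)>\theta\}|\,d\theta\ge\rho\,w(O)-R\theta_0 .$$
Also $\mathbb E\,w(O)\ge\mathrm{OPT}$ and $\mathbb E\theta_0\le G_T(E\setminus F)+\gamma T$. The last factor of (3) is therefore at least
$$Y=\rho\,\mathrm{OPT}-2R\gamma T-R\,G_T(E\setminus F).$$
If $Y\le0$, the lemma is trivial. Otherwise $(1-\gamma)\exp(-\gamma)\ge1-2\gamma$ and $Y\le RT$ give $\mathrm{ALG}\ge Y-2R\gamma T$. □

### A.3 Proof of Lemma 3

In RankSelect, $x_e$ depends only on the set of links preceding $e$. It therefore suffices to bound $\sum_{e\in S}x_e$ for an arbitrary ranking that begins with $S$. Let $O\subseteq S$ be feasible with $|O|=r(S)$. Write $S_m$ and $O_m$ for the links of $S$ and $O$ at cell $m$.

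**Profile $\varphi_d$.** Every $e\in S$ has $a(e)<d$. So cell $m$ contributes $\min(|S_m|,cd)/d\ge|O_m|/d$, and we sum over $m$.

**Profile $\varphi^*$.** Since $a(e)<M$ for every link,
$$Z\sum_{e\in S}x_e=\sum_m\min\{|S_m|,\,c(M+q)\}+\sum_{e\in S}[q-\ell(e)]_+ .\tag{4}$$
We use a charging argument. Each $o\in O$ places one token on itself and $\lambda(o)=\min(\ell(o),q)$ tokens on links of $S\setminus O$.

*Case 1: $a(o)\ge b(o)$.* The tokens go on the first $\lambda(o)$ links at the task of $o$. These links precede $o$, lie outside $O$, and have $a<q$. No link receives two such tokens, since each task has at most one link in $O$.

*Case 2: $a(o)<b(o)$.* Call the links of a cell with $b=j$ its $j$-th block. One token goes into each of the blocks $0,\dots,\lambda(o)-1$ at the cell of $o$. Each such block precedes $o$, so it consists of $c$ links of $S$. If $z$ of them lie in $O$, then at most $c-z$ links of $O$ lie in later blocks of that cell. The tokens sent to this block can thus be put on distinct links outside $O$. These links have $b<q$.

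Consequently each link holds at most two tokens, and a link with two tokens lies outside $O$ and has $[q-\ell]_+\ge1$. We claim that the number of tokens at cell $m$ is at most
$$\min\{|S_m|,\,c(M+q)\}+\sum_{e\in S_m\setminus O}[q-\ell(e)]_+ .\tag{5}$$
If $|S_m|\le c(M+q)$, this follows from the preceding observation. Otherwise, count tokens by their origin. Each of the at most $c$ links in $O_m$ places at most $q+1$ tokens. Each of the at most $c(M-1)$ other links in $O$ places at most one token at cell $m$. The total is at most $c(M+q)$, which proves the claim.

Summing (5) over cells and using (4),
$$Z\sum_{e\in S}x_e\ge\sum_{o\in O}\big(1+\lambda(o)+[q-\ell(o)]_+\big)=(q+1)|O|.\qquad\square$$

### A.4 Proof of Lemma 4

The idea is to first raise all links of a few *hub* cells. A ranking does not reveal where the hubs end, so the resolver must guess which of $L$ cells is being raised next.

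Note that $L\le M$. Split the tasks into groups $V_1,\dots,V_M$ of size $c$, and put $J=M-L+1$. Draw $h$ uniformly from $\{0,\dots,L-1\}$, and let $\bar h=(L-1)/2$ be its mean. Independently, list the cells in uniformly random order, and name them $u_1,\dots,u_h,z_1,\dots,z_{M-h}$. Let $S_0$ consist of all links of the hubs $u_1,\dots,u_h$. For $j=1,\dots,J$, put
$$B_j=\{z_j\}\times V_j,\qquad S_j=S_{j-1}\cup B_j .$$
Each task has at most $h+1\le L$ links in $S_J$. Since $J+h\le M$, the hubs can serve $h$ further groups, so $r(S_J)\ge c(J+h)$. Also $s(S_0)\le r(S_0)\le ch$.

Fix $j$, and define
$$(y_1,\dots,y_L)=(u_1,\dots,u_h,\ z_j,\dots,z_{j+L-h-1}).$$
These cells exist because $j+L-h-1\le M-h$. Let $\pi_j$ list the links in the following order, using a fixed order of $E$ within each piece:

1. the sets $B_1,\dots,B_{j-1}$;
2. for $l=1,\dots,L$ in turn, the links $\{y_l\}\times V_j$ and then the other links of $y_l$;
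3. all remaining links.

This ranking begins with $S_{j-1}$, followed by $\{y_{h+1}\}\times V_j=B_j$. It is determined by the tuple $(z_1,\dots,z_{j-1},y_1,\dots,y_L)$. For every value of $h$, this tuple is uniform over tuples of $j-1+L$ distinct cells. It is therefore independent of $h$. Conditioning on the tuple gives
$$\mathbb E\sum_{e\in B_j}x_e(\pi_j)=\frac1L\,\mathbb E\sum_{i\in V_j}\sum_{l=1}^Lx_{(y_l,i)}(\pi_j)\le\frac cL,$$
because each task is served at most once.

By (1), $\mathbb E\,s(S_J)\le c(\bar h+J/L)$, while $\mathbb E\,r(S_J)\ge c(J+\bar h)$. Since $J+\bar h=M-\bar h$, some outcome satisfies
$$\frac{s(S_J)}{r(S_J)}\le\frac{\bar h+J/L}{J+\bar h}=\frac1L+\frac{\bar h\,(1-1/L)}{M-\bar h}.$$
Finally, $L^2\le2M$ implies $\bar h\le M/L$, so $M-\bar h\ge M(1-1/L)$. The last term is thus at most $\bar h/M=(L-1)/(2M)$. □
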